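# The Regret Frontier of Online Instrumental Variable Regression: A Convolution Theorem and the Price of Beating the Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Online regression with endogenous covariates is judged by two regrets. Identification regret measures the distance to the structural model, and oracle regret compares prediction losses with that model. Della Vecchia and Basu bound them by $O(\log^2T)$ and $O(\sqrt{T\log T})$ for online two-stage least squares (O2SLS). We determine the exact asymptotic trade-off between the two regrets, over all online learners, under Gaussian noise.

If the identification regret is logarithmic, every limit law of the normalised oracle regret is a convolution $\mathcal N*\nu$ with a standard Gaussian. Producing this law costs $(c_0+\frac\kappa4I(\nu))\log T$ identification regret, where $I$ is the Fisher information relative to $\mathcal N$ and $c_0,\kappa$ are explicit. Staying ahead of the oracle at all large times is incompatible with logarithmic identification regret, and costs $\frac\kappa2\log T\log\log T$. The lower bounds hold for almost every instance. A feedback variant of O2SLS comes arbitrarily close to each constant on every instance.

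## 1 Introduction

**Example 1.1 (Forecasting electricity demand).** *An operator estimates how demand responds to price. Unobserved shocks move both, so she uses wind speed as an instrument and runs two-stage least squares every day. An auditor later learns the true demand curve and computes two scores. The first is the distance between her forecasts and the curve. The second is her forecasting loss minus the loss of the curve. She wants both to be small.*

These scores are the *identification regret* $\widetilde R_T$ and the *oracle regret* $\overline R_T$ of Della Vecchia and Basu (2023). With $d_x$ covariates, $d_z$ Instrumental Variables (IVs) and endogeneity vector $\gamma$, they obtain for O2SLS

$$\widetilde R_T=O(d_xd_z\log^2T),\qquad \overline R_T=O\big(d_xd_z\log^2T+\|\gamma\|\sqrt{d_zT\log T}\big).$$

They give no matching lower bounds. Oracle regret has no meaningful lower bound by itself: ordinary least squares makes it linearly negative, by converging to the wrong parameter. The limits to improvement therefore concern the pair of regrets.

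**Example 1.1 (Continued).** *The operator can lean towards least squares to improve her second score, at some cost to her first. She would like to lean only when she is behind the true curve. But she does not know the curve, so she cannot tell exactly when she is behind.*

This leads to two questions.

1. *Which distributions can the oracle regret have, and how much identification regret does each cost?*
2. *What does it cost to stay ahead of the oracle at all large times?*

**Our contributions.**

1. *A convolution theorem for regret.* Theorems 3.1 and 3.2 characterise, up to closure, the attainable pairs of a limit law for $\overline R_T/\sqrt T$ and a leading constant for $\widetilde R_T$. In particular, all learners with optimal identification regret share the Gaussian $\sqrt T$ oracle regret of O2SLS. Beating the oracle with probability $1-\delta$ adds about $\frac\kappa2\log(1/\delta)\log T$.
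2. *A different rate for anytime guarantees.* Theorem 4.1 gives the sharp almost sure trade-off. A guarantee $\overline R_T\le o(\sqrt{T\log\log T})$ forces identification regret $(\frac\kappa2-o(1))\log T\log\log T$.
3. *The value of improper learning.* Using the current instrument in the prediction leaves $c_0$ unchanged and strictly reduces $\kappa$.

**Related work: Online IV regression.** Venkatraman et al. (2016) study online IV regression for system identification. Chen et al. (2024) give stochastic gradient methods for streaming data. We know of no earlier lower bound on the distribution of the oracle regret. Moving an IV estimate towards least squares is an old idea (Sawa, 1973), and Jakobsen and Peters (2022) use it to improve prediction. Our algorithm moves in the same direction. What is new is the feedback rule that sets the distance, and its optimality.

**Related work: Lower bounds in estimation.** Theorem 3.1 is modelled on the Hájek–Le Cam almost-everywhere convolution theorem (van der Vaart, 1998, Ch. 8). There, efficient estimators make the second factor a point mass. Here, efficient learners make it Gaussian, and a point mass has infinite cost. The baseline $c_0\log T$ is a bound of the type proved by Rissanen (1984) and Skouras and Dawid (1998). Farrell (1964) and Duchi and Haque (2024) prove iterated-logarithm lower bounds for sequential inference. We need a version that holds at almost all times, with the sharp constant.

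**Related work: Ergodic control.** Relative Fisher information is, up to a factor, the rate function of Donsker and Varadhan (1975) for the Ornstein–Uhlenbeck process. Testing an occupation measure against a generator is standard in ergodic control. Cai et al. (2017) use it to obtain pathwise lower bounds for tracking an observed target. In our problem, the quantity being controlled is unobserved.

**Notations.** $\mathcal N$ is the standard normal law and $\Phi$ its distribution function. We put $\ell_t=\sqrt{2\log\log(t+3)}$, and $\operatorname{clip}_L$ is the projection onto $[-L,L]$. Asymptotics are for a fixed instance. For random quantities, $O$, $o$ and $\widetilde O$ hold almost surely with possibly random constants, and $\widetilde O$ hides powers of $\log t$.

## 2 Background: Instrumental variables and two-stage least squares

The data follow the two-stage model

$$x_t=\Theta^\top z_t+\epsilon_t\in\mathbb R^{d_x},\qquad y_t=\beta^\top x_t+\eta_t .$$

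**Assumption 2.1.** The triples $(z_t,\epsilon_t,\eta_t)$ are i.i.d. and satisfy:

1. **Exogeneity of $z$.** The noise $(\epsilon,\eta)$ is independent of $z$ and centred Gaussian, with covariance $\Omega\succ0$.
2. **Relevance.** $z$ is bounded, $\Sigma=\mathbb E[zz^\top]\succ0$, and $\Theta$ has rank $d_x$.
3. **Endogeneity of $x$.** $\gamma=\mathbb E[\epsilon\eta]\ne0$.

The law of $z$ is fixed throughout. An *instance* is a triple $(\beta,\Theta,\Omega)$, and "almost every instance" refers to Lebesgue measure. Put $\Sigma_\epsilon=\mathbb E[\epsilon\epsilon^\top]$ and

$$H=\Theta^\top\Sigma\Theta,\qquad M=H+\Sigma_\epsilon,\qquad V=\mathbb E[\eta^2]\,H^{-1},\qquad c_0=\operatorname{tr}(MV),\qquad v=\gamma^\top V\gamma .$$

We take O2SLS in the form analysed in Appendix B of Della Vecchia and Basu (2023). For a fixed $\lambda>0$,

$$\widehat\Theta_t=\Big(\lambda I+\sum_{s\le t}z_sz_s^\top\Big)^{-1}\sum_{s\le t}z_sx_s^\top,\qquad \beta_t=\Big(\widehat\Theta_t^\top\sum_{s\le t}z_sx_s^\top\Big)^{-1}\widehat\Theta_t^\top\sum_{s\le t}z_sy_s .$$

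## 3 The regret frontier of online IV regression

At step $t$, a *learner* sees $(z_t,x_t)$, predicts $\widehat y_t$, and then sees $y_t$. It may randomise and may know the law of $z$. It knows neither the instance nor a horizon. It is *proper* if $\widehat y_t$ is a linear function of $x_t$ chosen before $(z_t,x_t)$ is seen. *Improper* learners are unrestricted.

Every statement below holds for each of the two classes, with the following quantities.

| Class | $q_t$ | $w=\mathbb E[q_t^2]$ |
|---|---|---|
| Proper | $\gamma^\top M^{-1}x_t$ | $\gamma^\top M^{-1}\gamma$ |
| Improper | $\gamma^\top\Sigma_\epsilon^{-1}\epsilon_t$ | $\gamma^\top\Sigma_\epsilon^{-1}\gamma$ |

The variable $q_t$ is the part of $\eta_t$ that the class can predict. In both cases $\mathbb E[q_tx_t]=\gamma$ and $\mathbb E[q_t\eta_t]=w$. We set $\kappa=v/w$.

### 3.1 Regrets and relative Fisher information

Let $e_t=\widehat y_t-\beta^\top x_t$. Define

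$$\widetilde R_T=\sum_{t\le T}e_t^2,\qquad \overline R_T(\beta')=\sum_{t\le T}\big[(y_t-\widehat y_t)^2-(y_t-\beta'^\top x_t)^2\big].$$

The oracle regret and its normalisation are

$$\overline R_T=\overline R_T(\beta)=\widetilde R_T-2\sum_{t\le T}e_t\eta_t,\qquad \rho_T=\frac{\overline R_T}{2\sqrt{vT}} .$$

Since $\rho_T$ need not converge in law, we use the probability measure $\mu_T$ proportional to $\sum_{t\le T}t^{-1}\operatorname{Law}(\rho_t)$. If $\rho_T\Rightarrow\mu$, then $\mu_T\Rightarrow\mu$.

The *identification constant* of a learner on an instance is

$$\mathfrak c=\sup_{K>0}\ \liminf_{T\to\infty}\ \mathbb E\min\{K,\widetilde R_T/\log T\}.$$

If $\widetilde R_T\le(c+o(1))\log T$ in expectation, in probability or almost surely, then $\mathfrak c\le c$. A lower bound on $\mathfrak c$ thus covers all three senses.

For a law $\nu$ on $\mathbb R$ with a locally absolutely continuous density $g$, let $I(\nu)=\int(g'/g+y)^2g\,dy$. For other laws, let $I(\nu)=\infty$. Integration by parts and the Riesz representation theorem give the standard formula

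$$\tfrac14I(\nu)=\sup_{f\in C_c^\infty(\mathbb R)}\int\big(f'(y)-yf(y)-f(y)^2\big)\,\nu(dy).\tag{1}$$

We call $\nu$ *regular* if its density is $e^{-U}$, where $U\in C^2$, $U''$ is bounded, and $\liminf_{|y|\to\infty}U''(y)>0$. All non-degenerate Gaussians are regular.

### 3.2 Steered O2SLS: Algorithm design

The learner cannot observe $\overline R_t(\beta)$, but it can observe $\overline R_t(\beta_t)$. Algorithm 1 steers this proxy towards a target law $\nu$, shifted down by $h\ell_t$.

> **Algorithm 1: Steered O2SLS**
>
> **Input:** a regular law $\nu$ with density $e^{-U}$, and a shift $h\ge0$. Set $b(y)=\frac12(y-U'(y))$.
>
> For $t=1,2,\dots$:
>
> 1. Compute $\widehat\Theta_{t-1}$ and $\beta_{t-1}$, and observe $(z_t,x_t)$.
> 2. Form plug-in values $\widehat v,\widehat w,\widehat q_t$. Replace $\Theta$ by $\widehat\Theta_{t-1}$, the noises by the residuals of these two estimates, and expectations by averages over $s<t$.
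> 3. Set $\widehat Y_t=\overline R_{t-1}(\beta_{t-1})\big/\big(2\sqrt{\widehat v\,(t-1)}\big)$ and $\alpha_t=\operatorname{clip}_{\log t}\big(b(\widehat Y_t+h\ell_t)-h\ell_t/2\big)$.
> 4. Predict $\widehat y_t=\beta_{t-1}^\top x_t-\dfrac{\sqrt{\widehat v}}{\widehat w}\dfrac{\alpha_t}{\sqrt t}\,\widehat q_t$.

If a quantity is undefined, we set $\alpha_t=\widehat y_t=0$. Almost surely, this happens only finitely often. The algorithm stores only second moments and its cumulative loss. For $\nu=\mathcal N$ and $h=0$, it reduces to O2SLS.

### 3.3 Theoretical analysis

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

**Theorem 3.1 (Convolution theorem for the oracle regret).** *Fix any learner. For almost every instance with $\mathfrak c<\infty$, there is a law $\nu$ such that $\mathcal N*\nu$ is a weak limit point of $(\mu_T)$ and*

$$\mathfrak c\ \ge\ \underbrace{c_0}_{\text{Estimation}}+\underbrace{\tfrac\kappa4\,I(\nu)}_{\text{Steering}} .$$

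*In particular, if $\rho_T\Rightarrow\mu$, then $\mu=\mathcal N*\nu$ for such a $\nu$.*

**Theorem 3.2 (The frontier is attained).** *Let $\nu$ be regular and $h=0$. On every instance, Algorithm 1 satisfies*

$$\rho_T\Rightarrow\mathcal N*\nu,\qquad \frac{\widetilde R_T}{\log T}\to c_0+\frac\kappa4I(\nu)\quad\text{almost surely}.$$

*Every law $\nu$ with $I(\nu)<\infty$ is a weak limit of regular laws $\nu_n$ with $I(\nu_n)\to I(\nu)$.*

**Corollary 3.3 (Rigidity).** *O2SLS satisfies $\widetilde R_T\sim c_0\log T$ and $\rho_T\Rightarrow\mathcal N(0,2)$. For any learner and almost every instance, if $\widetilde R_T/\log T\to c_0$ in probability, then $\mu_T\Rightarrow\mathcal N(0,2)$.*

For $0<\delta<1/2$, let $r_\delta=\Phi^{-1}(1-\delta)$ and $\pi(\delta)=\frac14\inf\{I(\nu):\int\Phi\,d\nu\le\delta\}$.

**Corollary 3.4 (Price of confidence).** *For any learner and almost every instance, if $\limsup_T\mathbb P(\overline R_T>\varepsilon\sqrt T)\le\delta$ for all $\varepsilon>0$, then $\mathfrak c\ge c_0+\kappa\pi(\delta)$. Algorithm 1 comes arbitrarily close to this constant while ensuring $\lim_T\mathbb P(\overline R_T>0)<\delta$. Moreover,*

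$$\max\Big\{\big(\tfrac12-\delta\big)^2,\ \frac{r_\delta^2-2}4\Big\}\le\pi(\delta)\le\frac{r_\delta^2+2r_\delta}4 ,$$

*so $\pi(\delta)\sim\frac12\log(1/\delta)$ as $\delta\to0$.*

**Discussion.**

1. *Tightness of the $\|\gamma\|\sqrt T$ term.* For O2SLS, $\overline R_T/\sqrt T\Rightarrow\mathcal N(0,8\gamma^\top V\gamma)$. Asymptotically, the factor $\sqrt{\log T}$ is unnecessary at fixed confidence, and the instruments enter only through $V$. No learner obtains a different limit law without increasing its identification constant.
2. *Shifting vs. concentrating.* For $\nu=\mathcal N(m,s^2)$, the limit law is $\mathcal N(m,1+s^2)$ and $I(\nu)=m^2+(s-1/s)^2$. Every shift has a finite price. In contrast, less than half of the variance of O2SLS can be removed, and the price diverges as one approaches half.
3. *Proper vs. improper learning.* Della Vecchia and Basu mention improper learners but analyse a proper one. Since $M\succ\Sigma_\epsilon$, improper learning multiplies every steering cost by $\gamma^\top M^{-1}\gamma/\gamma^\top\Sigma_\epsilon^{-1}\gamma<1$.
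4. *The exceptional instances.* A null set must be excluded, because a learner that always uses a fixed $\beta'$ has zero regret when $\beta=\beta'$.

## 4 Staying ahead of the oracle at all large times

Corollary 3.4 concerns each horizon separately. A guarantee for all horizons at once changes the order of the identification regret.

**Theorem 4.1 (Almost sure frontier).** *Let $a\le1$.*

*(i) For any learner and almost every instance, almost surely,*

$$\limsup_{T\to\infty}\frac{\overline R_T}{\sqrt{8vT\log\log T}}\le a\quad\Longrightarrow\quad\liminf_{T\to\infty}\frac{\widetilde R_T}{\log T\log\log T}\ge\frac\kappa2(1-a)^2 .$$

*(ii) Let $s>0$, $\nu=\mathcal N(0,s^2)$ and $h=\sqrt{1+s^2}+s-a$. On every instance, Algorithm 1 almost surely satisfies*

$$\limsup_{T\to\infty}\frac{\overline R_T}{\sqrt{8vT\log\log T}}<a,\qquad\frac{\widetilde R_T}{\log T\log\log T}\to\frac\kappa2h^2 .$$

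*Since $h\to1-a$ as $s\to0$, the constant in (i) is sharp.*

Take $a=0$. On any event where $\overline R_T\le C\sqrt T$ for all $T$, the identification regret is at least $(\frac\kappa2-o(1))\log T\log\log T$. Any larger constant is enough to make $\overline R_T$ eventually negative.

**Example 1.1 (Continued).** *For one covariate and a proper learner, $\kappa=c_0$. To stay ahead of the true curve forever, the operator must multiply her identification regret by $\frac12\log\log T$. This factor is the same for every non-zero level of endogeneity.*

## 5 Conclusion and future works

We have determined how far the two regrets of O2SLS can be improved together. The trade-off is governed by a relative Fisher information in distribution, and by Hardy's inequality almost surely. Our results are asymptotic for a fixed instance, and the lower bounds use Gaussian noise. Finite-time versions that are uniform over weak instruments and small $\gamma$ remain open, as does the frontier for other noise laws.

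## References

- J. Cai, M. Rosenbaum, P. Tankov (2017). Asymptotic lower bounds for optimal tracking: a linear programming approach. *Ann. Appl. Probab.* arXiv:1510.04295.
- X. Chen, A. Roy, Y. Hu, K. Balasubramanian (2024). Stochastic optimization algorithms for instrumental variable regression with streaming data. arXiv:2405.19463.
- R. Della Vecchia, D. Basu (2023). Stochastic online instrumental variable regression: regrets for endogeneity and bandit feedback. arXiv:2302.09357.
- M. Donsker, S. R. S. Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*
- J. Duchi, S. Haque (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.
- U. Einmahl (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.*
- R. Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*
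- P. Hall, C. Heyde (1980). *Martingale Limit Theory and Its Application.*
- M. Jakobsen, J. Peters (2022). Distributional robustness of K-class estimators and the PULSE. *Econometrics Journal.*
- T. Jeulin, M. Yor (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités XXIV.*
- M. Lacey, W. Philipp (1990). A note on the almost sure central limit theorem. *Statist. Probab. Lett.*
- J. Rissanen (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory.*
- T. Sawa (1973). Almost unbiased estimator in simultaneous equations systems. *Internat. Econom. Rev.*
- K. Skouras, A. P. Dawid (1998). On efficient point prediction systems. *J. R. Stat. Soc. B.*
- A. van der Vaart (1998). *Asymptotic Statistics.*
- A. Venkatraman, W. Sun, M. Hebert, J. Bagnell, B. Boots (2016). Online instrumental variable regression with applications to online linear system identification. *AAAI.*

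## A Notations and useful results

We use the following classical facts. For (F1) and (F2), see Hall and Heyde (1980).

- **(F1) Martingale strong law.** Suppose adapted variables $D_t$ have conditional mean zero and finite conditional variances, whose sum up to time $T$ is $S_T$. Then $\sum_{t\le T}D_t=O(\sqrt{1+S_T}\log(2+S_T))$. The same bound holds for a continuous local martingale with bracket $S_T$.
- **(F2) Conditional Borel–Cantelli.** Adapted events occur infinitely often, almost surely, on the set where their conditional probabilities have an infinite sum.
- **(F3) Strong approximation** (Einmahl, 1989). Sums of centred i.i.d. vectors with an exponential moment can be coupled, with error $\widetilde O(1)$, to a Brownian motion with the same covariance. In particular, they obey the law of the iterated logarithm.
- **(F4) Langevin diffusions.** For regular $\nu$, the solution of $dY=-\frac12U'(Y)d\tau+d\mathsf B$ converges in law to $\nu$ from every starting point. The stationary solution is ergodic. Solutions driven by the same Brownian motion $\mathsf B$ stay ordered.
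- **(F5) Gaussian suprema.** Suppose a continuous centred Gaussian process has variance at most $s^2$ and satisfies $\mathbb E(X_\tau-X_{\tau'})^2\le C|\tau-\tau'|$. Then $\limsup X_\tau/\sqrt{2\log\tau}\le s$. This follows from the Dudley and Borell–TIS inequalities on unit intervals.

Let $\mathcal F_t$ be generated by the learner's random seed and the first $t$ observations. Define

$$\Delta_t=\frac1tH^{-1}\Theta^\top\sum_{s\le t}z_s\eta_s,\qquad G_t=\sqrt{t/v}\;\gamma^\top\Delta_t,\qquad Y_t=\rho_t+G_t ,$$

all equal to zero at $t=0$. Then $G_t=t^{-1/2}\sum_{s\le t}\zeta_s$, where the variables $\zeta_s=\gamma^\top H^{-1}\Theta^\top z_s\eta_s/\sqrt v$ are i.i.d. and sub-Gaussian, with mean 0 and variance 1.

Each observation is $\widetilde O(1)$, and sample second moments converge at rate $\widetilde O(t^{-1/2})$. Hence $\beta_t-\beta=\Delta_t+\widetilde O(1/t)$.

By (F3) and the ergodic theorem for the Ornstein–Uhlenbeck process $e^{-\tau/2}W_{e^\tau}$, we have $\sum_{t\le T}\Delta_t\Delta_t^\top=(V+o(1))\log T$. Since $\sum_t\|\Delta_t\|^4<\infty$, (F1) gives the following for any matrix function $\Xi$ of polynomial growth:

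$$\sum_{t\le T}\Delta_{t-1}^\top\Xi(x_t)\Delta_{t-1}=\big(\operatorname{tr}(V\,\mathbb E\,\Xi(x))+o(1)\big)\log T,\qquad\sum_{t\le T}\frac{G_t^2}t\sim\log T.\tag{2}$$

**Lemma A.1 (The observable part of the regret).** *If $\beta'_t-\beta=\Delta_t+\widetilde O(1/t)$, then every learner satisfies $\overline R_t(\beta'_t)=2\sqrt{vt}\,Y_t+\widetilde O(1)$.*

*Proof.* The learner's loss cancels in the difference

$$\overline R_t(\beta_t')-\overline R_t=2(\beta'_t-\beta)^\top\sum_{s\le t}x_s\eta_s-\sum_{s\le t}\big((\beta'_t-\beta)^\top x_s\big)^2=2t\,\gamma^\top\Delta_t+\widetilde O(1).\qquad\square$$

## B Lower bounds for arbitrary learners

The proofs rest on the decomposition $\rho_t=Y_t-G_t$. The learner sees $Y_t$ and can steer it at a quadratic cost. The term $G_t$ is Gaussian and asymptotically independent of what the learner sees. Throughout, $\Lambda_T=\log T+\widetilde R_T$.

### B.1 Dynamics of the oracle regret

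The three lemmas of this subsection hold on every instance.

**Lemma B.1 (Only $q_t$ can be exploited).** *Let $\xi_t=\eta_t-q_t$, and let $(f_t)$ be bounded and predictable. Then*

$$\sum_{t\le T}\frac{f_te_t\xi_t}{\sqrt t}=o(\Lambda_T),\qquad\sum_{t\le T}e_t\xi_t=O\big(T^{9/20}(1+\widetilde R_T)\big).$$

*Proof.* We construct martingale differences $D_t$ with conditional variance $O(t^{-1/6})$, and variables $k_t\ge0$ with $\sum_tk_t<\infty$, such that eventually

$$|e_t\xi_t-D_t|\le t^{9/20}(e_t^2+k_t).$$

Both claims then follow from (F1). Eventually $|\xi_t|\le\log t$, so $|e_t\xi_t|\le t^{9/20}e_t^2$ whenever $|e_t|>t^{-1/3}$ and $t$ is large.

*Improper case.* The variable $\xi_t$ is centred and independent of $(\mathcal F_{t-1},z_t,x_t)$. Take $D_t=e_t\xi_t\mathbf 1\{|e_t|\le t^{-1/3}\}$ and $k_t=0$.

*Proper case.* Here $e_t=a_t^\top x_t$ with $a_t$ predictable, and $\mathbb E[x_t\xi_t]=0$. Take $D_t=e_t\xi_t\mathbf 1\{\|a_t\|\le t^{-1/12}\}$. The only case left is the event

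$$\mathcal E_t=\{\|a_t\|>t^{-1/12},\ |e_t|\le t^{-1/3}\}.$$

Since $\epsilon_t$ is a non-degenerate Gaussian, $\mathbb P(\mathcal E_t)=O(t^{-1/4})$. Take $k_t=t^{-9/20-1/3}(\log t)\mathbf 1_{\mathcal E_t}$. Its expectations are summable because $\frac9{20}+\frac13+\frac14>1$. $\square$

**Lemma B.2 (Hardy's inequality for regrets).** *Let $T_0=\lceil e^{\sqrt{\log T}}\rceil$. Along the horizons with $\widetilde R_T\le\log^2T$,*

$$\kappa\sum_{t=T_0}^T\frac{\rho_t^2}t\le(4+o(1))\widetilde R_T+o(1).$$

*Proof.* For $T_0\le t\le T$ we have $\widetilde R_t\le\log^4t$. Lemma B.1 therefore gives

$$\rho_t=-\frac1{\sqrt{vt}}\sum_{s\le t}e_sq_s+\widetilde O(t^{-1/20}).$$

By Cauchy–Schwarz and the strong law,

$$\Big(\sum_{s\le t}e_sq_s\Big)^2\le\sum_{s\le t}\frac{q_s^2}{\sqrt s}\ \sum_{s\le t}\sqrt s\,e_s^2=(2w+o(1))\sqrt t\sum_{s\le t}\sqrt s\,e_s^2 .$$

Divide by $vt^2$ and sum over $t$, using $\sum_{t\ge\max(s,T_0)}t^{-3/2}\le(2+o(1))/\sqrt s$. The result is at most $(4+o(1))\widetilde R_T/\kappa$. The remainder $\widetilde O(t^{-1/20})$ has norm $o(1)$ in $\ell^2$ with weights $1/t$ on $t\ge T_0$. The triangle inequality concludes. $\square$

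**Lemma B.3 (Generator identity).** *For $f\in C_c^\infty(\mathbb R)$, put $\mathcal Lf(y)=f'(y)-yf(y)$. Then*

$$\frac2{\sqrt v}\sum_{t\le T}\frac{f(Y_{t-1})e_tq_t}{\sqrt t}=\sum_{t\le T}\frac{\mathcal Lf(Y_{t-1})}t+o(\Lambda_T).$$

*Proof.* Let $F$ be a primitive of $f$, which is bounded. By definition,

$$Y_t=Y_t^\circ+\frac{e_t^2-2e_t\eta_t}{2\sqrt{vt}},\qquad Y_t^\circ=\sqrt{1-1/t}\;Y_{t-1}+\frac{\zeta_t}{\sqrt t}.$$

*Step 1: The uncontrolled move.* As $f$ has compact support, Taylor's formula gives, uniformly in $Y_{t-1}$,

$$\mathbb E[F(Y_t^\circ)-F(Y_{t-1})\mid\mathcal F_{t-1}]=\frac{\mathcal Lf(Y_{t-1})}{2t}+O(t^{-3/2}).$$

The conditional variance is $O(1/t)$. By (F1), these increments sum to $\sum_{t\le T}\mathcal Lf(Y_{t-1})/(2t)+o(\log T)$.

*Step 2: The learner's move.* Compact support also gives $|f(Y_t^\circ)-f(Y_{t-1})|\le C(1+|\zeta_t|)/\sqrt t$. Hence

$$\Big|F(Y_t)-F(Y_t^\circ)+\frac{f(Y_{t-1})e_t\eta_t}{\sqrt{vt}}\Big|\le C\Big(\frac{e_t^2}{\sqrt t}+\frac{e_t^2\eta_t^2}t+\frac{|e_t\eta_t|(1+|\zeta_t|)}t\Big).$$

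The right side is $O(e_t^2t^{-1/2})+\widetilde O(t^{-3/2})$, so it sums to $o(\Lambda_T)$.

*Step 3: Telescoping.* The two sums add up to $F(Y_T)-F(Y_0)=O(1)$. Lemma B.1 allows us to replace $\eta_t$ by $q_t$. $\square$

### B.2 What the learner cannot know

The three lemmas of this subsection hold almost surely, for almost every instance. We prove them on slices of the parameter space where the posterior is exactly Gaussian.

Fix a $d_z\times d_x$ matrix $Q$ with $Q^\top\Sigma Q=I$, and a matrix $\Psi\succ0$. Their *slice* consists of the instances such that $\Theta=QA$ for some $A$, and $n_t=(\epsilon_t,\beta^\top\epsilon_t+\eta_t)$ has covariance $\Psi$. With $p_t=Q^\top z_t$ and $o_t=(x_t,y_t)$, the model on a slice is

$$o_t=\Pi^\top p_t+n_t,\qquad\Pi=(A,A\beta)\in\mathbb R^{d_x\times(d_x+1)}.$$

Almost every $\Pi$ determines exactly one instance of the slice. The column space of $\Theta$, together with $\Psi$ and $\Pi$, gives smooth local coordinates on the set of instances. By Fubini's theorem, it suffices to prove each lemma almost surely when the slice is fixed and $\Pi$ is drawn with independent $\mathcal N(0,\Psi)$ rows.

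Let $P_t=I+\sum_{s\le t}p_sp_s^\top$, so that $P_t/t\to I$. Define

$$\Pi_t=P_t^{-1}\sum_{s\le t}p_so_s^\top,\qquad E_t=P_t^{1/2}(\Pi_t-\Pi)\Psi^{-1/2}.$$

By Gaussian conjugacy, *given $\mathcal F_t$ and all the instruments, $E_t$ has i.i.d. standard normal entries*. For $s<t$,

$$E_s=P_s^{1/2}(\Pi_s-\Pi_t)\Psi^{-1/2}+P_s^{1/2}P_t^{-1/2}E_t ,\tag{3}$$

and the first term is $\mathcal F_t$-measurable.

Let $\omega=(-\beta,1)$, so that $\Pi\omega=0$ and $n_t^\top\omega=\eta_t$. From $\Pi_t-\Pi=P_t^{-1}(\sum_{s\le t}p_sn_s^\top-\Pi)$ and $H=A^\top A$, we obtain

$$\Delta_t=A^{-1}(\Pi_t-\Pi)\omega+\widetilde O(1/t),\qquad G_t=\langle J,E_t\rangle+o(1).\tag{4}$$

Here $J=v^{-1/2}A^{-\top}\gamma\,\omega^\top\Psi^{1/2}$ has Frobenius norm 1. The law of the iterated logarithm gives $\limsup\|E_t\|_F/\ell_t\le d_x+1$.

Finally, write $\Pi_t=(A_t,m_t)$ and $\beta'_t=A_t^{-1}m_t$, with $\beta'_t=0$ if $A_t$ is singular. For large $t$,

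$$\beta'_t-\beta=A_t^{-1}(\Pi_t-\Pi)\omega=\Delta_t+\widetilde O(1/t).$$

By Lemma A.1, the $\mathcal F_t$-measurable statistic $\Upsilon_t=\overline R_t(\beta_t')/\sqrt t$ satisfies

$$\Upsilon_t=2\sqrt v\,Y_t+o(1).\tag{5}$$

**Lemma B.4 (Pythagorean identity).** *With $u_t=e_t-\Delta_{t-1}^\top x_t$,*

$$\widetilde R_T=c_0\log T+\sum_{t\le T}u_t^2+o(\Lambda_T).$$

*Proof.* By (2), $\sum_{t\le T}(\Delta_{t-1}^\top x_t)^2\sim c_0\log T$, and so $\sum_{t\le T}u_t^2=O(\Lambda_T)$. It remains to show that $\sum_{t\le T}u_tx_t^\top\Delta_{t-1}=o(\Lambda_T)$.

*Step 1: Reduction.* By Cauchy–Schwarz and (2), the terms with $\|x_t\|>L$ eventually contribute at most $\varepsilon_L\Lambda_T$, where $\varepsilon_L\to0$ as $L\to\infty$.

In the other terms, replace $u_t$ by $u'_t=\widehat y_t-\beta_{t-1}'^\top x_t$, and replace $\Delta_{t-1}$ by $A^{-1}(\Pi_t-\Pi)\omega$. Each replacement is an error of $\widetilde O(1/t)$, so the sum changes by $O(\sqrt{\Lambda_T})$.

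It now suffices to show that $\sum_{t\le T}c_t(\Pi_t-\Pi)=o(\Lambda_T)$ when $c_t$ is a coordinate of $u_t'x_t\mathbf 1\{\|x_t\|\le L\}$. These weights are $\mathcal F_t$-measurable, and $\sum_{t\le T}c_t^2=O(\Lambda_T)$.

*Step 2: Two martingales.* Let $N_{t+1}=p_{t+1}(o_{t+1}-\Pi_t^\top p_{t+1})^\top$. Its conditional mean is $0$ given $\mathcal F_t$, and $\Pi-\Pi_t$ given $(\mathcal F_t,\Pi)$. In both cases, its conditional second moment is almost surely bounded in $t$. Write

$$c_t(\Pi-\Pi_t)=c_tN_{t+1}-c_t\big(N_{t+1}-(\Pi-\Pi_t)\big).$$

Applying (F1) to each term in its own filtration bounds the sum by $O(\sqrt{\Lambda_T}\log\Lambda_T)$. $\square$

**Lemma B.5 (Independence in logarithmic average).** *Simultaneously for all $\phi\in C_c(\mathbb R)$,*

$$\sum_{t\le T}\frac{\phi(\rho_t)-(\phi*\mathcal N)(Y_t)}t=o(\log T),\qquad\sum_{t\le T}\frac{\phi(Y_t)G_t}t=o(\log T).$$

*Proof.* We adapt the covariance argument of Lacey and Philipp (1990). Condition on all the instruments, and let $E$ denote a standard Gaussian matrix.

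*Step 1: Product test functions.* For $g\in C[-\infty,\infty]$ and a bounded Lipschitz function $\psi$, put $\chi_t=g(\Upsilon_t)(\psi(E_t)-\mathbb E\psi(E))$. Then $\mathbb E[\chi_t\mid\mathcal F_t]=0$. By (3), for $s<t$ the variable $\chi_s$ is within $C\sqrt{s/t}\,\|E_t\|_F$ of a bounded $\mathcal F_t$-measurable variable. Hence

$$|\mathbb E\chi_s\chi_t|\le C'\sqrt{s/t},\qquad\mathbb E\Big(\sum_{t\le T}\chi_t/t\Big)^2=O(\log T).$$

Chebyshev's inequality and Borel–Cantelli give $\sum_{t\le T}\chi_t/t=o(\log T)$ along $T=\lceil e^{k^2}\rceil$. Since $\chi_t$ is bounded, this extends to all $T$.

*Step 2: All test functions.* Apply Step 1 to a countable dense set of functions $g$ containing 1, and a countable convergence-determining set of functions $\psi$. The empirical measures of $(\Upsilon_t,E_t)$ with weights $1/t$ are then tight on $[-\infty,\infty]\times\mathbb R^{d_x\times(d_x+1)}$. Every limit point is a product whose second factor is standard Gaussian.

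This is a property of the sample path, so we may use test functions that depend on $\Pi$. By (4) and (5), the function $\phi\big(\Upsilon/(2\sqrt v)-\langle J,E\rangle\big)$ gives the first claim. The function $\phi\big(\Upsilon/(2\sqrt v)\big)\operatorname{clip}_L\langle J,E\rangle$ gives the second claim with $G_t$ clipped. By (2), removing the clip costs at most

$$\|\phi\|_\infty\sum_{t\le T}\frac{G_t^2}{Lt}=O\Big(\frac{\log T}L\Big).$$

Let $L\to\infty$. $\square$

Call $\mathcal A\subset\mathbb N$ *thick* if $\limsup_T(\log T)^{-1}\sum_{t\in\mathcal A,\,t\le T}1/t>0$.

**Lemma B.6 (Iterated logarithm on thick sets).** *For every real $r$, if $\{t:Y_t\ge r\ell_t\}$ is thick, then $\limsup\rho_t/\ell_t\ge r+1$.*

*Proof.* Condition on all the instruments. For rational $r'$, let $\mathcal A=\{t\ge2:\Upsilon_t\ge r'\ell_t\}$. We show that, almost surely, if $\mathcal A$ is thick, then

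$$\limsup_{t\in\mathcal A}\ (-G_t)/\ell_t\ge1 .$$

By (5) and $\rho_t=Y_t-G_t$, letting $r'\uparrow2\sqrt v\,r$ then proves the lemma.

*Step 1: Nearly independent trials.* Fix a deterministic matrix $J'$ of Frobenius norm 1 and an integer $L\ge2$. Let $E'_t$ be the first term of (3) for the pair of times $(t,Lt)$. Given $\mathcal F_t$, it is centred Gaussian and independent of $E_{Lt}$. Hence the conditional variance of $\langle J',E'_t\rangle$ tends to $1-1/L$.

Let $\tau_1=\min\mathcal A$, and let $\tau_{k+1}$ be the first element of $\mathcal A$ that is at least $L\tau_k$. These are stopping times. The event

$$\big\{\tau_k<\infty,\ \langle J',E'_{\tau_k}\rangle\ge(1-1/L)\,\ell_{\tau_k}\big\}$$

belongs to $\mathcal F_{\tau_{k+1}}$. When $\tau_k$ is finite, its probability given $\mathcal F_{\tau_k}$ is $(\log\tau_k)^{-(1-1/L)+o(1)}$. This exceeds $1/\log\tau_k$ for large $k$.

*Step 2: Infinitely many successes.* Since $\mathcal A\subset\bigcup_k[\tau_k,L\tau_k)$, thickness gives $\limsup k/\log\tau_k>0$. A decreasing summable sequence is $o(1/k)$, so $\sum_k1/\log\tau_k=\infty$. By (F2), the events occur infinitely often. Adding back the second term of (3) gives

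$$\limsup_{t\in\mathcal A}\frac{\langle J',E_t\rangle}{\ell_t}\ge1-\frac1L-\frac{d_x+1}{\sqrt L}.$$

Let $L\to\infty$, and let $J'$ range over a countable dense subset of the unit sphere. Since $\|E_t\|_F=O(\ell_t)$, the bound extends to all unit matrices, including the random matrix $-J$. Equation (4) concludes. $\square$

### B.3 Proofs of Theorem 3.1 and Corollary 3.3

Let $\nu_T$ be the random probability measure proportional to $\sum_{t\le T}t^{-1}\delta_{Y_t}$.

*Step 1: A pathwise inequality.* Fix $f\in C_c^\infty$ and write $f_t=f(Y_{t-1})$. By $\mathbb E[x_tq_t]=\gamma$, (F1) and Lemma B.5,

$$\sum_{t\le T}\frac{f_tq_t\,x_t^\top\Delta_{t-1}}{\sqrt{vt}}=\sum_{t<T}\frac{f(Y_t)G_t}t+O(1)=o(\log T).$$

Thus Lemma B.3 remains true with $u_t$ in place of $e_t$. Apply $u_t^2\ge2u_ta_t-a_t^2$ with $a_t=\sqrt v\,f_tq_t/(w\sqrt t)$. By (F1), $\sum_{t\le T}a_t^2=\kappa\sum_{t\le T}f_t^2/t+O(1)$. Therefore

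$$\sum_{t\le T}u_t^2\ge\kappa\sum_{t\le T}\frac{(\mathcal Lf-f^2)(Y_{t-1})}t-o(\Lambda_T).$$

The function $\mathcal Lf-f^2$ is bounded, so Lemma B.4 yields

$$\frac{\widetilde R_T}{\log T}\ge c_0+\kappa\int(\mathcal Lf-f^2)\,d\nu_T-o(1)\quad\text{almost surely}.\tag{6}$$

The exceptional set of instances does not depend on $f$.

*Step 2: Tightness.* Choose $T_n\to\infty$ with $\mathbb E\min\{n,\widetilde R_{T_n}/\log T_n\}\le\mathfrak c+1/n$. Then, for every $K$,

$$\limsup_n\ \mathbb E\min\{K,\widetilde R_{T_n}/\log T_n\}\le\mathfrak c.\tag{7}$$

The times before $T_0$ have weight $o(1)$ in $\nu_T$. On $\{\widetilde R_T\le K\log T\}$, Lemma B.2 and (2) therefore give $\nu_T(|y|>L)\le C(K+1)/L^2+o(1)$, with $C$ deterministic. By (7) and Markov's inequality,

$$\limsup_n\ \mathbb E\,\nu_{T_n}(|y|>L)\le\frac{\mathfrak c}K+\frac{C(K+1)}{L^2}.$$

So $(\mathbb E\nu_{T_n})$ is tight. Pass to a subsequence along which it converges to a law $\nu$.

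*Step 3: Assembling the results.* Lemma B.5 and bounded convergence give $\mu_{T_n}\Rightarrow\mathcal N*\nu$. For $K$ large, (6) remains true when its left side is capped at $K$. Taking expectations and using (7), we get

$$\mathfrak c\ge c_0+\kappa\int(\mathcal Lf-f^2)\,d\nu .$$

The supremum over $f$ and (1) prove Theorem 3.1.

If $\widetilde R_T/\log T\to c_0$ in probability, then (7) holds with $\mathfrak c=c_0$ along every sequence $T_n$. Every resulting $\nu$ has $I(\nu)=0$, and thus equals $\mathcal N$. This proves the second claim of Corollary 3.3. The first claim is Theorem 3.2 with $\nu=\mathcal N$. $\square$

### B.4 Proof of Theorem 4.1(i)

The case $a=1$ is trivial. Suppose $\limsup\rho_t/\ell_t\le a<1$, and let $0<r<1-a$. By Lemma B.6, the set $\{t:Y_t\ge-r\ell_t\}$ is not thick.

For each $\varepsilon>0$, we have $\ell_t^2\sim2\log\log T$ uniformly on $[T^\varepsilon,T]$. Hence

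$$\sum_{t=T_0}^T\frac{Y_t^2}t\ge(2r^2-o(1))\log T\log\log T .$$

By (2) and the triangle inequality, the same bound holds for $\rho_t=Y_t-G_t$. If $\widetilde R_T\le\log^2T$, Lemma B.2 gives

$$\widetilde R_T\ge\Big(\frac\kappa2r^2-o(1)\Big)\log T\log\log T .$$

If $\widetilde R_T>\log^2T$, this bound is immediate. Let $r\uparrow1-a$. $\square$

## C Regret analysis of Steered O2SLS

### C.1 Coupling with a Langevin diffusion

Fix an instance, a regular law $\nu$ and a shift $h\ge0$.

*Step 1: Expansions.* The plug-in values have error $\widetilde O(t^{-1/2})$, and $|\alpha_t|\le\log t$. Thus

$$e_t=\Delta_{t-1}^\top x_t-\frac{\sqrt v}w\frac{\alpha_t}{\sqrt t}\,q_t+\widetilde O(1/t).$$

Since $\alpha_t$ is predictable, (F1) and (2) give

$$\widetilde R_T=c_0\log T+\kappa\sum_{t\le T}\frac{\alpha_t^2-2\alpha_tG_{t-1}}t+o(\log T),\tag{8}$$

$$\sqrt t\,\rho_t=\sum_{s\le t}\frac{\alpha_s}{\sqrt s}-\sum_{s<t}\frac{G_s}{\sqrt s}+\widetilde O(1).$$

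*Step 2: The innovation process.* By (F3), $\sqrt t\,G_t=W_t+\widetilde O(1)$ for a standard Brownian motion $W$. Put

$$B_t=W_t-\int_0^t\frac{W_s}s\,ds .$$

A covariance computation shows that $B$ is a Brownian motion and that $(B_s)_{s\le t}$ is independent of $W_t$ (Jeulin and Yor, 1990). Step 1 becomes

$$\sqrt t\,Y_t=B_t+\sum_{s\le t}\frac{\alpha_s}{\sqrt s}+\widetilde O(1).$$

In particular $Y_t=\widetilde O(1)$, and Lemma A.1 gives $\widehat Y_t=Y_{t-1}+o(1)=Y_t+o(1)$.

Now let $t=e^\tau$ be real, and extend $\alpha$ and $Y$ by rounding $t$ up. Define

$$X(\tau)=\frac1{\sqrt t}\int_1^t\frac{\alpha_s}{\sqrt s}\,ds,\qquad\widetilde Y(\tau)=X(\tau)+\frac{B_t}{\sqrt t}+h\ell_t,\qquad\mathsf B(\tau)=\int_1^t\frac{dB_s}{\sqrt s}.$$

Then $\mathsf B$ is a standard Brownian motion, $X'=\alpha_t-X/2$, and $\widetilde Y(\tau)=Y_t+h\ell_t+o(1)$.

*Step 3: Clipping stops.* The function $b$ is Lipschitz and $B_t/\sqrt t=O(\ell_t)$. So the value of $\alpha_t$ before clipping is $b(X)+O(\ell_t)$.

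Regularity gives $\operatorname{sgn}(y)b(y)\le(\frac12-c_1)|y|+C$ for some $c_1\in(0,\frac12)$. Clipping moves a value towards zero, so $|X|'\le-c_1|X|+O(\ell_t)$ almost everywhere. Hence $X=O(\ell_t)$, and clipping is eventually inactive. Since $d\ell_t/d\tau\to0$, we obtain

$$\alpha_t=b(\widetilde Y)-\tfrac12h\ell_t+o(1),\qquad d\widetilde Y=\big(-\tfrac12U'(\widetilde Y)+o(1)\big)d\tau+d\mathsf B.\tag{9}$$

*Step 4: Synchronisation.* Let $Y^*$ solve $dY^*=-\frac12U'(Y^*)d\tau+d\mathsf B$, with $Y^*(0)\sim\nu$ independent of $W$. Then $Y^*(\tau)$ has law $\nu$ and is independent of $W_t$. We claim that the gap $g=\widetilde Y-Y^*$ satisfies

$$g=O(1),\qquad g(\tau)\to0\ \text{in probability},\qquad\frac1\tau\int_0^\tau g^2\to0\ \text{almost surely}.\tag{10}$$

The noise cancels in $g$, which leaves $g'=-\frac12\big(U'(Y^*+g)-U'(Y^*)\big)+o(1)$. By regularity, there is $c_2>0$ such that $\operatorname{sgn}(g)(U'(y+g)-U'(y))\ge c_2|g|-C$ for all $y$. So eventually $|g|\le K_0$, for a deterministic $K_0$.

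Consider the two exact Langevin solutions driven by $\mathsf B$ and started at time $\tau-L$ from $Y^*(\tau-L)\pm K_0$. Let $\Gamma_L(\tau)$ be their distance at time $\tau$, capped at $K_0$. For fixed $L$, order preservation and Grönwall's inequality give

$$|g(\tau)|\le\Gamma_L(\tau)+o(1).$$

The two solutions are ordered, and both converge in law to $\nu$ as $L\to\infty$. Their distance therefore tends to zero in probability, and $\mathbb E\Gamma_L^2\to0$. Finally, $\Gamma_L(\tau)$ is a fixed functional of the path of $Y^*$ on $[\tau-L,\tau]$, so it is stationary and ergodic. Letting $\tau\to\infty$ and then $L\to\infty$ proves (10).

### C.2 Proof of Theorem 3.2

*Step 1: Oracle regret.* With $h=0$, (10) shows that $\rho_t-\big(Y^*(\tau)-W_t/\sqrt t\big)\to0$ in probability. The variable in parentheses has law exactly $\mathcal N*\nu$.

*Step 2: Identification regret.* By (9), (10) and the ergodic theorem,

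$$\frac1{\log T}\sum_{t\le T}\frac{\alpha_t^2}t\to\int b^2\,d\nu=\frac14I(\nu).$$

By (2), (10) and Cauchy–Schwarz, the sum $\sum_{t\le T}\alpha_tG_{t-1}/t$ differs by $o(\log T)$ from

$$\int_1^T\frac{b(Y^*(\log t))\,W_t}{t^{3/2}}\,dt=\int_1^T\frac{b(Y^*(\log t))}{\sqrt t}\,dW_t-\int_1^T\frac{b(Y^*(\log t))}{\sqrt t}\,dB_t .$$

The integrand is continuous and adapted to the filtrations of both $W$ and $B$, each enlarged by $Y^*(0)$. So each integral on the right is a martingale in its own filtration, with bracket $O(\log T)$. By (F1), both are $o(\log T)$. Equation (8) gives the claimed limit.

*Step 3: Density of regular laws.* Suppose $I(\nu)<\infty$. Then $\psi=\sqrt{d\nu/d\mathcal N}$ lies in the Sobolev space $H^1(\mathcal N)$, and $I(\nu)=4\int\psi'^2d\mathcal N$. Cut $\psi$ off, mollify it, add a small positive constant, and normalise in $L^2(\mathcal N)$. This gives smooth positive functions $\psi_n\to\psi$ in $H^1(\mathcal N)$, each constant outside a compact set. The laws $\nu_n=\psi_n^2\,\mathcal N$ are regular, converge to $\nu$, and satisfy $I(\nu_n)\to I(\nu)$. $\square$

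### C.3 Proof of Theorem 4.1(ii)

For $\nu=\mathcal N(0,s^2)$, the process $Y^*$ is Ornstein–Uhlenbeck. By (10),

$$\rho_t=Y^*(\tau)-W_t/\sqrt t-h\ell_t+O(1).$$

The first two terms form a centred Gaussian process in $\tau$, with variance $1+s^2$ and increment variances $O(|\tau-\tau'|)$. By (F5),

$$\limsup\rho_t/\ell_t\le\sqrt{1+s^2}-h=a-s<a .$$

By (9) and (10), $\alpha_t=-h\ell_t/2+b(Y^*)+O(1)$. We have $\sum_{t\le T}\ell_t^2/t\sim2\log T\log\log T$. The corresponding sums for $b(Y^*)^2$ and $G_t^2$ are $O(\log T)$. Equation (8) and Cauchy–Schwarz give $\widetilde R_T\sim\frac\kappa2h^2\log T\log\log T$. $\square$

### C.4 Proof of Corollary 3.4

*Step 1: The exact price.* For every law $\nu$, we have $(\mathcal N*\nu)(0,\infty)=\int\Phi\,d\nu$. Under the hypothesis of the corollary, the portmanteau theorem shows that the law $\nu$ of Theorem 3.1 satisfies $\int\Phi\,d\nu\le\delta$. This gives the lower bound.

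Conversely, take a nearly optimal $\nu$ and translate it slightly to the left. This makes the constraint strict and changes $I$ by an arbitrarily small amount. Approximate the result by a regular law, and apply Theorem 3.2.

*Step 2: Upper estimate.* Write $r=r_\delta$, and take $\nu=\mathcal N(-r\sqrt{1+s^2},s^2)$ with $s^2=(1+r^2)^{-1/2}$. This law is feasible, and

$$I(\nu)=r^2+2\sqrt{1+r^2}-2\le r^2+2r .$$

*Step 3: Lower estimates.* Let $\nu$ be feasible with $I(\nu)<\infty$. Using cut-offs of $f(y)=-y/2$ in (1) gives $I(\nu)\ge\int y^2d\nu-2$. The map $u\mapsto\Phi(-\sqrt u)$ is convex and decreasing, so Jensen's inequality gives

$$\delta\ge\int\Phi(-|y|)\,d\nu\ge\Phi\Big(-\Big(\int y^2d\nu\Big)^{1/2}\Big).$$

Thus $\int y^2d\nu\ge r^2$, and $I(\nu)\ge r^2-2$. Finally, Pinsker's inequality and the Gaussian logarithmic Sobolev inequality give

$$\tfrac12-\delta\le\mathrm{TV}(\nu,\mathcal N)\le\sqrt{\mathrm{KL}(\nu\,\|\,\mathcal N)/2}\le\sqrt{I(\nu)/4}.\qquad\square$$
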